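\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\Round}{\textsc{Round}}
\newcommand{\Update}{\textsc{Update}}

\title{A Simpler Worst-Case Parallel Batch-Dynamic Algorithm\\
for Low Out-Degree Orientation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the low out-degree orientation problem, every edge of a graph must be given
a direction so that no vertex has many outgoing edges. We consider an initially
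empty $n$-vertex graph that changes by batches of edge insertions and deletions
(the latter given by pointers) while its arboricity stays at most $c$.
Blelloch, Brady, Dhulipala, Fineman, Gowda and Hutton showed how to maintain
out-degree $O(c+\log n)$ against an adaptive adversary so that every batch of
size $b$ costs $O(b\log n)$ flips, $O(b\log n)$ expected work, $O(b\log^2 n)$
deterministic work and $O(\log^4 n)$ depth.

We give a short proof of this theorem. For $s=2^{\lceil\log b\rceil},\dots,4,2,1$,
the algorithm repeats one step $O(\log n)$ times: it flips $s$ edges taken from
the longest out-edge queues. It uses no static orientation and does not need to
know $c$. A single invariant, maintained by convexity, replaces the counter game
and the domination framework of the original analysis. The only data structures
are queues and stacks stored in arrays.
\end{abstract}

\section{Introduction}

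An \emph{$x$-orientation} of an undirected graph chooses a direction for every
edge so that at most $x$ edges leave any vertex. The best possible $x$ is within
one of the \emph{arboricity}, the least number of forests that cover the edges.
In the dynamic problem, edges are inserted and deleted, the arboricity never
exceeds $c$, and out-degrees must be kept small by \emph{flipping} few edges.

Brodal and Fagerberg~\cite{BF99} introduced this problem. They maintained an
$O(c)$-orientation with $O(\log n)$ amortized flips per update, and proved it by
comparison with an offline strategy. Kowalik~\cite{Kow07} and He, Tang and
Zeh~\cite{HTZ14} traded out-degree for speed, and Kopelowitz et
al.~\cite{KKPS14} obtained worst-case bounds. Berglin and Brodal~\cite{BB20}
reached out-degree $O(c+\log n)$ in $O(\log n)$ worst-case time with a greedy
algorithm. Much better offline strategies have recently been
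found~\cite{HW26,Dhu26,MENS26}. The resulting online bounds use the reductions
of~\cite{BF99,BB20} unchanged.

A \emph{parallel batch-dynamic} algorithm receives many updates at once and
should process them with little work per update and polylogarithmic depth.
Amortized algorithms were given by Liu et al.~\cite{LSYDS22} and by De Man et
al.~\cite{DDGW26}, and a worst-case algorithm with $O(\log^9 n)$ work per update
by Ghaffari and Koo~\cite{GK25}. These three also approximate core numbers.
The main theorem of Blelloch et al.~\cite{BBDFGH26} matches the bounds of
Berglin and Brodal in parallel, with the work bound holding in expectation. Its
proof develops a batch counter game, a framework that simulates the algorithm
inside this game, and three special-purpose data structures.

In this paper we reprove that theorem, in the same model, without these tools
(Theorem~\ref{thm:main}). The out-degree bound takes three short lemmas
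(Lemmas~\ref{lem:batch}, \ref{lem:phase} and~\ref{lem:invariant}), and the only
outside results needed are standard parallel primitives. The argument works
against any offline strategy with a worst-case flip bound, so it also yields the
other worst-case tradeoffs of~\cite{BBDFGH26}; see Table~\ref{tab:results}. We
do not revisit the separate amortized algorithm of that paper.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
Out-degree & Work per batch & Parallel? & Source\\ \hline
$O(c+\log n)$ & $O(b\log n)$ det & & \cite{BB20}\\
$O(c)$ & $O(b\log^9 n)$ whp & \checkmark & \cite{GK25}\\
$O(c+\log n)$ & $O(b\log n)$ exp, $O(b\log^2 n)$ det & \checkmark &
  \cite{BBDFGH26}; Theorem~\ref{thm:main}\\
$O(c)$ & $O(b\log^2 n)$ exp, $O(b\log^3 n)$ det & \checkmark &
  \cite{BBDFGH26}; Corollary~\ref{cor:boost}\\
$O(c\log n)$ & $O(b\sqrt{\log n})$ exp, $O(b\log^{1.5} n)$ det & \checkmark &
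  \cite{BBDFGH26}; Section~\ref{sec:tradeoffs}\\
$O(c\log^2 n)$ & $O(b)$ exp, $O(b\log n)$ det & \checkmark &
  \cite{BBDFGH26}; Section~\ref{sec:tradeoffs}
\end{tabular}
\caption{Unamortized bounds for a batch of size $b$ when the arboricity stays at
most $c$. They hold in expectation (exp), with high probability (whp), or in
every execution (det). The last four rows are reproved here; the last two rely
on known offline strategies.}
\label{tab:results}
\end{table}

\section{Technical Overview}

\myparagraph{The sequential algorithm}
Berglin and Brodal~\cite{BB20} keep the out-edges of each vertex in a FIFO
queue. After an update they flip the front edge of a longest queue $O(\log n)$
times. Their analysis gives each edge a weight close to $1$, which depends on
whether the edge agrees with an offline orientation. The \emph{potential} of a
vertex, the weight of its queue, is then close to its out-degree, and a flip out
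of a long queue lowers the total potential. A counter game shows that potential
cannot pile up on one vertex.

\myparagraph{The earlier parallel algorithm}
When many edges are flipped together, they may all land on the same vertex. A
counter game forbids this, since it caps the height of every counter after every
move. Blelloch et al.~\cite{BBDFGH26} flip \emph{skylines}, which are sets of
edges skimmed from the vertices of highest out-degree. They restore the cap by
removing a last skyline from the graph and inserting it recursively as a batch
of half the size. Inserted batches and low skylines are passed to a static
orientation algorithm. The proof converts calls of the algorithm into moves of a
batch counter game whose counters dominate the potentials, and then bounds that
game.

\myparagraph{Our algorithm}
We keep two of these ingredients, skyline flips and halving. A \emph{round} of
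size $s$ flips $s$ edges from the longest queues. A \emph{phase} consists of
$O(\log n)$ rounds of one size, and the size halves from each phase to the next.
This gives the following theorem, which is Theorem~2.3 of~\cite{BBDFGH26} with
the last sentence added.

\begin{theorem}\label{thm:main}
Let an adaptive adversary apply batches of updates to an initially empty simple
graph on $n$ vertices whose arboricity never exceeds $c$. In the model of
Section~\ref{sec:model}, an $O(c+\log n)$-orientation can be maintained so that
each batch of size $b$ takes $O(b\log n)$ expected work and, in every execution,
$O(b\log n)$ flips, $O(b\log^2 n)$ work and $O(\log^4 n)$ depth. The algorithm
is not given $c$.
\end{theorem}

\myparagraph{Our analysis}
Take equally spaced levels $h_0<h_1<\cdots$, and let $\Phi_j$ be the total
potential lying above $h_j$. With $M=(h_1-h_0)n$, we show that a phase of size
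$s$ ends with
\[
\Phi_j\le M/2^j+s\qquad\text{for all }j\ge0 .
\]
Geometric decay across levels is also what bounds the counter games
of~\cite{BB20,BBDFGH26}, which are relatives of a game of Dietz and
Sleator~\cite{DS87}. The new step is to assert it directly of the algorithm,
with the additive slack $s$. The slack allows $s$ units of potential to sit
anywhere, even on a single vertex, so there is no cap to restore.

The invariant survives because of a dichotomy at each level. If all flips of a
phase start well above $h_j$, then $\Phi_j$ drops by enough to pay for the
smaller slack. If not, the phase ends with $\Phi_{j+1}\le s$, and the convexity
inequality $\Phi_j\le(\Phi_{j-1}+\Phi_{j+1})/2$ carries the bound from level
$j-1$ to level $j$. After the last phase the slack is $1$, and level
$j=\lceil\log n\rceil$ bounds the out-degree.

\myparagraph{Data structures}
We delete edges lazily, so a queue shrinks only when it is a longest one. The
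vertices whose queues have length at least $i$ can therefore be kept in a stack,
and a round reads its vertices off the highest stacks. Nothing is ever removed
from the middle of a sequence. This replaces the skew-binary bags, panniers and
roughly sorted lists of~\cite{BBDFGH26}.

\section{Preliminaries}

\subsection{Model and Primitives}\label{sec:model}

As in~\cite{BBDFGH26}, we use the binary fork-join model with atomic
operations~\cite{BFGS20}. \emph{Work} counts all instructions, and \emph{depth}
counts those on a longest chain of dependencies. Uninitialized memory is
allocated at unit cost. Logarithms are binary, and $x^+=\max(x,0)$.

The vertex set is fixed, $n\ge2$, and $G_0$ has no edges. A nonempty batch $B_t$
inserts absent edges and deletes present ones, turning $G_{t-1}$ into $G_t$. An
insertion creates a record that stores the edge's endpoints and direction, and a
deletion supplies a pointer to this record. The adversary may choose $B_t$ after
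seeing the whole past, but it cannot see future random bits. Our lemmas and
Theorem~\ref{thm:general} allow parallel edges.

Prefix sums, maxima and filters on $r$ items take $O(r)$ work and $O(\log 2r)$
depth. A \emph{semisort} rearranges keyed items so that equal keys are adjacent.
The algorithm of Gu et al.~\cite{GSSB15} does this on a CRCW PRAM in $O(r)$
expected work and, with probability at least $1-1/r$, in $O(\log r)$ steps.
Cole's merge sort~\cite{Col88} always takes $O(r\log r)$ work and $O(\log r)$
steps. We combine them by a fallback, as in~\cite{BBDFGH26}. Simulate the first
algorithm with one parallel loop per step, and switch to the second if the first
is about to exceed $O(\log r)$ steps or $O(r\log r)$ work. By Markov's
inequality the switch has probability $O(1/\log r)$. Hence a semisort costs
\begin{equation}\label{eq:cost}
O(r)\text{ expected work, and always }O(r\log 2r)\text{ work and }
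O(\log^2 2r)\text{ depth.}
\end{equation}
Each semisort uses fresh random bits, and nothing else is randomized.%
\footnote{The depth bounds of~\cite{BBDFGH26} are based on a semisort of depth
$O(\log r)$. With that primitive, the depth in Theorem~\ref{thm:main} improves
to $O(\log^3 n)$.}

\subsection{Edge Orientations}

We use one property of arboricity at most $c$: every vertex set $U$ spans at
most $c|U|$ edges. The following object appears only in the analysis.

\begin{definition}
Let $\delta,\eta$ be positive integers. An \emph{offline
$(\delta,\eta)$-strategy} consists of a $\delta$-orientation $\kappa_t$ of each
$G_t$, such that $\kappa_{t-1}$ and $\kappa_t$ disagree on at most $\eta|B_t|$
of their common edges.
\end{definition}

\begin{lemma}[Brodal and Fagerberg~\cite{BF99}]\label{lem:offline}
If every $G_t$ has arboricity at most $c$, there is an offline
$(2c,\lceil\log n\rceil)$-strategy.
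\end{lemma}

\begin{proof}
Apply the updates of a batch one at a time, deletions first, so that the
arboricity stays at most $c$. A deletion needs no flips. Before inserting $uv$,
let $R_i$ be the set of vertices reachable from $u$ along at most $i$ directed
edges. If all of $R_i$ has out-degree $2c$, then $R_{i+1}$ spans at least
$2c|R_i|$ edges, and so $|R_{i+1}|\ge2|R_i|$. Hence some vertex of out-degree
less than $2c$ lies within distance $\log n$ of $u$. Reverse a shortest path
(possibly empty) from $u$ to that vertex, and direct $uv$ out of $u$.
\end{proof}

\section{Worst-Case Algorithm}

\subsection{Algorithm}

Each vertex $v$ has a FIFO queue $Q_v$ of length $\ell(v)$. Entries are
\emph{pushed} at the back and \emph{popped} from the front. Every edge is an
entry in the queue of one endpoint and is directed out of that endpoint. A
deleted edge is marked \emph{dead} and stays in its queue until it is popped;
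all other entries are \emph{live}. Thus $\ell(v)$ is an upper bound on the
out-degree of $v$. The algorithm has one parameter, an integer $\eta\ge1$. Ties
and the order of pushes are arbitrary.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
$\Round(s)$:
\begin{enumerate}
\item Repeat $s$ times, or until all queues are empty: pop a currently longest
queue.
\item Discard the popped entries that are dead. Flip each of the others by
pushing it onto the queue of its other endpoint.
\end{enumerate}
$\Update(B)$, where $b=|B|$:
\begin{enumerate}
\item Mark the deleted edges dead. Push each inserted edge onto the queue of
either endpoint.
\item For $s=2^{\lceil\log b\rceil},\dots,4,2,1$, run \emph{phase $s$}: call
$\Round(s)$ exactly $6\eta$ times.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:general}
The algorithm processes a batch of size $b$ in $O(\eta b)$ expected work and, in
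every execution, with $O(\eta b)$ flips, $O(\eta b\log 2b)$ work and
$O(\eta\log^3 2b)$ depth. If the batches applied so far to the empty graph admit
an offline $(\delta,\eta)$-strategy, then after each of them every vertex $v$
satisfies
\[
\ell(v)\le 4\delta+\bigl(2\lceil\log n\rceil+3\bigr)\lceil\delta/\eta\rceil+1 .
\]
All bounds hold against an adaptive adversary.
\end{theorem}

\subsection{Work and Depth}\label{sec:work}

The pops of a round are described one after another, but they can be carried out
together. Section~\ref{sec:rounds} proves the following.

\begin{lemma}\label{lem:round}
A call $\Round(s)$ can be executed within the bounds~\eqref{eq:cost} for $r=s$.
So can any set of at most $s$ pushes.
\end{lemma}

A batch has $O(\log 2b)$ phases, whose sizes sum to less than $4b$. It therefore
runs $O(\eta\log 2b)$ rounds, each of size less than $2b$, with total size less
than $24\eta b$. Step~1 adds at most $b$ marks and pushes. Summing
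Lemma~\ref{lem:round} gives the bounds on flips, work and depth in
Theorem~\ref{thm:general}. The expectation in~\eqref{eq:cost} holds for every
input to the semisort, so it is unaffected by an adaptive adversary.

\section{Analysis of Potentials}

Fix any execution and an offline $(\delta,\eta)$-strategy for the batches that
occur in it. The argument from here on is deterministic, so it does not matter
how these batches were chosen. Put
\[
\epsilon=1/\eta,\qquad H=\lceil\delta\epsilon\rceil .
\]
During Step~1 of $\Update(B_t)$, the offline orientation changes from
$\kappa_{t-1}$ to $\kappa_t$ after the deletions and before the insertions. An
entry is \emph{good} if it is live and directed as in the current offline
orientation, and \emph{bad} otherwise. A queue has at most $\delta$ good
entries.

We use a variant of the weights of Berglin and Brodal~\cite{BB20} that does not
split a queue into a front and a back part. A bad entry has weight $1$. A good
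entry with $a$ entries behind it has weight
\[
1-\epsilon+\frac{\epsilon}{2\delta}\min(a,4\delta)\ \in\ [1-\epsilon,\,1+\epsilon].
\]
The \emph{potential} $p(v)$ is the total weight of $Q_v$. It has three
properties.
\begin{enumerate}
\item[(P1)] $|p(v)-\ell(v)|\le H$. Indeed, at most $\delta$ weights differ from
$1$, each by at most $\epsilon$.
\item[(P2)] A push onto $Q_v$ raises $p(v)$ by at most $1-\epsilon/2$ if the new
entry is good, and by at most $1+\epsilon/2$ if it is bad. Indeed, the new entry
weighs $1-\epsilon$ or $1$, and at most $\delta$ old entries gain
$\epsilon/(2\delta)$ each.
\item[(P3)] A pop that leaves at least $4\delta$ entries in $Q_v$ lowers $p(v)$
by $1+\epsilon$ if the popped entry is good, and by $1$ if it is bad. Indeed,
this is the weight of that entry, and no other weight changes.
\end{enumerate}
For integers $j\ge0$, define the \emph{level} $h_j$ and the potential above it
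by
\[
h_j=4\delta+2Hj,\qquad \Phi_j=\sum_v\bigl(p(v)-h_j\bigr)^+ .
\]

\begin{lemma}\label{lem:batch}
Step~1 of $\Update(B)$ raises each $\Phi_j$ by at most $3b$.
\end{lemma}

\begin{proof}
A deletion changes one weight by at most $\epsilon\le1$, and an insertion raises
one potential by at most $3/2$. Each of the at most $\eta b$ offline flips
changes one weight by at most $\epsilon$. The increases in potential thus total
at most $3b/2+\eta b\epsilon\le3b$, and $\Phi_j$ grows by no more than this.
\end{proof}

The first case of the next proof is a form of the threshold stability observed
in~\cite[Section~10]{BBDFGH26}.

\begin{lemma}\label{lem:phase}
For every $j\ge0$, phase $s$ lowers $\Phi_j$ by at least $3s$ or ends with
$\Phi_{j+1}\le s$.
\end{lemma}

\begin{proof}
Consider the integer $X=\sum_v(\ell(v)-h_j-H)^+$. While $X>0$, popping a longest
queue lowers $X$ by one and leaves at least $h_j+H$ entries in that queue. A
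push raises $X$ by at most one.

\emph{Case 1: some round of the phase starts with $X\le s$.} Its pops bring $X$
to $0$, so its pushes leave $X\le s$. The same then holds for every later round,
and the phase ends with $X\le s$. By (P1) we have
$p(v)-h_{j+1}\le\ell(v)-h_j-H$ for all $v$, so $\Phi_{j+1}\le X\le s$.

\emph{Case 2: every round starts with $X>s$.} Then the phase makes $6\eta s$
pops, and each leaves its vertex $v$ with $\ell(v)\ge h_j+H$. So (P3) applies.
Also $p(v)\ge h_j$ after the pop, by (P1), so $\Phi_j$ falls by the full amount
in (P3). A push raises $\Phi_j$ by at most the amount in (P2). Pair each pop
with the ensuing push of the same entry, if there is one. The net change in
$\Phi_j$ is at most
\[
\begin{array}{ll}
-(1+\epsilon)+(1+\epsilon/2) & \text{for a good entry, which becomes bad,}\\[2pt]
-1+(1-\epsilon/2) & \text{for a live bad entry, which becomes good,}\\[2pt]
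-1 & \text{for a dead entry, which is discarded.}
\end{array}
\]
Each of these is at most $-\epsilon/2$. Hence $\Phi_j$ falls by at least
$6\eta s\cdot\epsilon/2=3s$.
\end{proof}

\section{Out-Degree Bound}

\subsection{The Invariant}

\begin{lemma}\label{lem:invariant}
Let $M=2Hn$. In every batch, phase $s$ ends with $\Phi_j\le M/2^j+s$ for all
$j\ge0$.
\end{lemma}

\begin{proof}
We use induction over all phases in order of execution. Phase $s$ begins with
\begin{equation}\label{eq:start}
\Phi_j\le M/2^j+4s\qquad\text{for all }j\ge0 .
\end{equation}
If it is not the first phase of its batch, this holds because it follows phase
$2s$. If it is the first, then $\Phi_j\le M/2^j+1$ held before the batch, since
either a phase of size $1$ had just ended or all queues were empty.
Lemma~\ref{lem:batch} and $1+3b\le4s$ then give~\eqref{eq:start}.

To bound $\Phi_j$ at the end of the phase, we use a second induction, on $j$. If
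the phase lowered $\Phi_j$ by at least $3s$, we are done by~\eqref{eq:start}.
Otherwise $\Phi_{j+1}\le s$ by Lemma~\ref{lem:phase}. For $j=0$ this gives
$\Phi_0\le2Hn+\Phi_1\le M+s$. For $j\ge1$, note that $(p(v)-h)^+$ is a convex
function of $h$ and that $h_j$ is the midpoint of $h_{j-1}$ and $h_{j+1}$.
Therefore
\[
\Phi_j\le\frac{\Phi_{j-1}+\Phi_{j+1}}{2}
\le\frac{(M/2^{j-1}+s)+s}{2}=\frac{M}{2^j}+s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The costs were bounded in Section~\ref{sec:work}. Every batch ends with phase
$1$, so for $j=\lceil\log n\rceil$ Lemma~\ref{lem:invariant} gives
$\Phi_j\le2H+1$. By (P1),
\[
\ell(v)\le p(v)+H\le h_j+\Phi_j+H\le4\delta+(2\lceil\log n\rceil+3)H+1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the algorithm with $\eta=\lceil\log n\rceil$, which does not depend on $c$.
By Lemma~\ref{lem:offline}, Theorem~\ref{thm:general} applies with $\delta=2c$.
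Every out-degree is at most
\[
8c+(2\eta+3)(2c/\eta+1)+1\le18c+2\lceil\log n\rceil+4 .
\]
Since $b\le n^2$, the costs are as stated.
\end{proof}

\subsection{Tradeoffs}\label{sec:tradeoffs}

The remaining worst-case orientation bounds of~\cite{BBDFGH26} follow by the
same substitutions as in that paper. The first uses edge duplication, for which
see Chekuri et al.~\cite{CCHHQRS24}.

\begin{corollary}\label{cor:boost}
In the setting of Theorem~\ref{thm:main}, an $O(c)$-orientation can be
maintained with $O(b\log^2 n)$ expected work per batch and, in every execution,
$O(b\log^2 n)$ flips, $O(b\log^3 n)$ work and $O(\log^4 n)$ depth.
\end{corollary}

\begin{proof}
Let $\eta=\lceil\log n\rceil$ and run the algorithm on $\eta$ parallel copies of
every edge. Batches have size $\eta b$ and the arboricity is at most $\eta c$,
so Lemma~\ref{lem:offline} and Theorem~\ref{thm:general} give out-degree
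$O(\eta c)$ at the stated costs. Direct each original edge as at least half of
its copies are directed. This gives out-degree $O(c)$. The vote counts are
maintained by one more semisort per round, which groups the flipped copies by
original edge.
\end{proof}

More generally, suppose an offline strategy keeps out-degree $\delta$ with at
most $\sigma$ flips at every update. For any integer $\eta\ge\max(\sigma,1)$,
Theorem~\ref{thm:general} gives out-degree $O(\delta+(1+\delta/\eta)\log n)$
with $O(\eta)$ expected work per update. This contains the parametrized theorem
of~\cite[Section~5.2]{BBDFGH26}.

For simple graphs of arboricity at most $c$, the strategies of~\cite{HTZ14}
and~\cite{Kow07}, deamortized in~\cite{BB20}, have
$(\delta,\sigma)=(O(c\sqrt{\log n}),O(\sqrt{\log n}))$ and
$(\delta,\sigma)=(O(c\log n),O(1))$. Taking $\eta=\Theta(\sqrt{\log n})$ and
$\eta=\Theta(1)$ gives the last two rows of Table~\ref{tab:results}, with depth
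$O(\eta\log^3 2b)$. The newer strategies of~\cite[Theorem~1.1]{MENS26} can be
substituted in the same way.

\section{Implementing a Round}\label{sec:rounds}

It remains to prove Lemma~\ref{lem:round}. We need resizable arrays with
worst-case bounds, which come from the standard method of incremental
rebuilding~\cite{Ove83}.

\begin{lemma}\label{lem:array}
A sequence can be stored in linear space, with constant-time access by position,
so that appending $r$ items, or removing $r$ items from either end, takes $O(r)$
work and $O(\log 2r)$ depth.
\end{lemma}

\begin{proof}
We use circular arrays, so only resizing needs attention. Divide time into
epochs. An epoch that begins with length $z$ has a main array of $2z$ to $6z$
cells and allocates a spare array of $3z$ cells. An operation with $r\ge z/4$
can afford to rebuild everything, and starts a new epoch. Any other operation is
applied to both arrays. It also copies to the spare array the current contents
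of the next $4r$ of the $z$ initially occupied positions. By the time all $z$
positions are copied, fewer than $z/2$ items have been added or removed. The
length has thus stayed between $z/2$ and $3z/2$, and the spare array can serve
as the main array of the next epoch.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\Delta=\max_v\ell(v)$. For $1\le i\le\Delta$, keep the vertices with
$\ell(v)\ge i$ in a stack $S_i$, in any order. None of these stacks is empty.
The queues, the stacks and the list of pointers to $S_1,\dots,S_\Delta$ are all
stored as in Lemma~\ref{lem:array}.

\emph{Pops.} The top vertex of $S_\Delta$ has a longest queue. When that queue
is popped, the only change needed in the stacks is to remove this vertex from
$S_\Delta$. So the first $s$ items of $S_\Delta,S_{\Delta-1},\dots,S_1$, with
each stack read from the top, name a valid sequence of pops. (If there are fewer
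than $s$ items, take all of them.) These items lie in the highest
$\min(s,\Delta)$ stacks, and a prefix sum over the sizes of those stacks
determines how many come from each. Remove the items, drop the emptied stacks
from the end of the list, and semisort the items by vertex. A vertex that occurs
$r$ times pops $r$ entries from its queue.

\emph{Pushes.} Filter out the dead entries, record the new direction of each
remaining edge, and semisort the edges by the vertex that receives them. A
vertex $v$ with queue length $\ell$ that receives $r$ edges appends them to
$Q_v$ and emits the pairs $(\ell+1,v),\dots,(\ell+r,v)$. The largest first
coordinate exceeds $\Delta$ by at most $s$; extend the list with empty stacks up
to it if necessary. Semisort the pairs $(i,v)$ by $i$, and append the vertices
of each group to $S_i$.

In total we perform a constant number of steps. Each is a prefix sum, maximum,
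filter or semisort on at most $s$ items, or a parallel set of operations on
distinct arrays that involve $O(s)$ items altogether. All of them are within the
bounds~\eqref{eq:cost}.
\end{proof}

\section{Conclusion}

Greedy flipping at geometrically decreasing scales achieves the worst-case
orientation bounds of~\cite{BBDFGH26}, and one invariant proves it. When all
batches have size one, the algorithm is that of Berglin and Brodal with lazy
deletions, so the same lemmas give their $O(c+\log n)$ bound without a counter
game. We end with two directions for further work.
\begin{enumerate}
\item Dead entries count towards $\ell(v)$. In Theorem~\ref{thm:main}, listing
the out-edges of a vertex therefore takes $O(c+\log n)$ work, and the space is
$O(n(c+\log n))$, which can exceed the size of the current graph. Is there an
equally simple implementation in linear space?
\item Semisorting is the only reason that the deterministic work exceeds the
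expected work. Can the grouping be avoided, giving $O(b\log n)$ deterministic
work with polylogarithmic depth?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BB20}
E.~Berglin and G.~S. Brodal.
A simple greedy algorithm for dynamic graph orientation.
\emph{Algorithmica}, 82(2):245--259, 2020.

\bibitem{BBDFGH26}
G.~E. Blelloch, A.~C. Brady, L.~Dhulipala, J.~T. Fineman, K.~N. Gowda, and
C.~Hutton.
Faster parallel batch-dynamic algorithms for low out-degree orientation.
arXiv:2602.17811, 2026.

\bibitem{BFGS20}
G.~E. Blelloch, J.~T. Fineman, Y.~Gu, and Y.~Sun.
Optimal parallel algorithms in the binary-forking model.
In \emph{SPAA}, 2020.

\bibitem{BF99}
G.~S. Brodal and R.~Fagerberg.
Dynamic representations of sparse graphs.
In \emph{WADS}, 1999.

\bibitem{CCHHQRS24}
C.~Chekuri, A.~B. Christiansen, J.~Holm, I.~van~der Hoog, K.~Quanrud,
E.~Rotenberg, and C.~Schwiegelshohn.
Adaptive out-orientations with applications.
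In \emph{SODA}, 2024.

\bibitem{Col88}
R.~Cole.
Parallel merge sort.
\emph{SIAM Journal on Computing}, 17(4):770--785, 1988.

\bibitem{DDGW26}
Q.~De~Man, L.~Dhulipala, K.~N. Gowda, and Z.~Wang.
Batch-dynamic coreness and applications with logarithmic work via balanced
pressures.
arXiv:2611.24905, 2026.

\bibitem{Dhu26}
L.~Dhulipala.
Dynamic graph orientation in $O(\log\log n)$ amortized time.
arXiv:2612.09982, 2026.

\bibitem{DS87}
P.~F. Dietz and D.~D. Sleator.
Two algorithms for maintaining order in a list.
In \emph{STOC}, 1987.

\bibitem{GK25}
M.~Ghaffari and J.~Koo.
Parallel batch-dynamic coreness decomposition with worst-case guarantees.
In \emph{SPAA}, 2025.

\bibitem{GSSB15}
Y.~Gu, J.~Shun, Y.~Sun, and G.~E. Blelloch.
A top-down parallel semisort.
In \emph{SPAA}, 2015.

\bibitem{HTZ14}
M.~He, G.~Tang, and N.~Zeh.
Orienting dynamic graphs, with applications to maximal matchings and adjacency
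queries.
In \emph{ISAAC}, 2014.

\bibitem{HW26}
S.~Hiken and N.~Wein.
Dynamic edge orientation on low-arboricity graphs: Breaking the $\log n$
barrier.
arXiv:2611.10161, 2026.

\bibitem{KKPS14}
T.~Kopelowitz, R.~Krauthgamer, E.~Porat, and S.~Solomon.
Orienting fully dynamic graphs with worst-case time bounds.
In \emph{ICALP}, 2014.

\bibitem{Kow07}
{\L}.~Kowalik.
Adjacency queries in dynamic sparse graphs.
\emph{Information Processing Letters}, 102(5):191--195, 2007.

\bibitem{LSYDS22}
Q.~C. Liu, J.~Shi, S.~Yu, L.~Dhulipala, and J.~Shun.
Parallel batch-dynamic algorithms for $k$-core decomposition and related graph
problems.
In \emph{SPAA}, 2022.

\bibitem{MENS26}
G.~Marques Domingues, D.~Erman, M.~H. Nguyen, and S.~Solomon.
Dynamic edge orientation in iterated logarithmic time.
arXiv:2612.13679, 2026.

\bibitem{Ove83}
M.~H. Overmars.
\emph{The Design of Dynamic Data Structures}.
Lecture Notes in Computer Science 156, Springer, 1983.

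\end{thebibliography}

\end{document}
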